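# Worst-Case Noise Tolerance of Greedy Neighbor Selection in Sparse Subspace Clustering: A Separation Between MP and OMP

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study neighbor selection by matching pursuit (MP) and orthogonal matching pursuit (OMP) when every data point carries arbitrary noise of norm at most $\varepsilon$. The existing guarantee for this model assumes, at each iteration, that the residual has stayed near the correct subspace. We prove this property from a single inequality in $\varepsilon$, the in-radius $r$, a coherence $\mu$, and the stopping threshold $\tau$, and we give converse bounds. The worst-case noise tolerance of MP is linear in $\tau$, and we find its exact constant as $\tau\to0$. The tolerance of OMP has a phase transition. It is of order $\tau$ for $r>1/2$, of order $\tau/\log(1/\tau)$ for $r=1/2$, and polynomially smaller for $r<1/2$. We determine the exponent exactly for $r\ge2/\sqrt{27}$, and place it between $0.35/r^2-1$ and $1/(er^2)$ for smaller $r$. We also construct two orthogonal subspaces, of dimensions $d$ and $1$, with fewer than $5d$ points, on which MP withstands all noise of order $d^{-2}$ while OMP fails after one point is moved by $10\cdot2^{-d}$.

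## 1 INTRODUCTION

Sparse subspace clustering (SSC) [2] represents each data point by a few others and applies spectral clustering to the resulting graph. MP and OMP compute such representations cheaply [3-5]. The basic requirement on them is the *subspace detection property* (SDP): every selected neighbor belongs to the cluster of the point being represented.

For noiseless data, conditions for SDP in terms of coherence and in-radius were found in [3], [4], [6]. Tschannen and Bölcskei [5] treated MP and OMP with random points and Gaussian noise. Deterministic bounded noise was analyzed for $\ell_1$ methods in [7], [8], and for MP and OMP by Wu, Li, Huang, Lin, Liu, and Gau [1]. To our knowledge, Theorem 3.2 of [1] is the best available guarantee for greedy selection in this model. It identifies the *angle of deviation* (AoD) of the residual from the true subspace as the decisive quantity, but it does not bound that angle. Its hypothesis contains one inequality per iteration, involving the noisy residual itself, so it does not say how much noise either algorithm can withstand. The hypothesis also has the same form for both algorithms, and the advantage of MP reported in [1] rests on informal arguments and experiments.

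In this paper we bound the AoD along the entire run. This gives guarantees in which no residual appears. We then construct data sets showing how far these guarantees are from being improvable. Together, the two directions prove that MP is much more robust than OMP in the worst case when the in-radius is small.

Several ingredients have precedents. Our one-step lemma adapts the comparison of correlations in [1]. Geometric decay of MP residuals goes back to Mallat and Zhang [9]. Siegel and Xu [10] showed that OMP coefficients need not be bounded in $\ell_1$ norm, and we quantify a related instability under an in-radius constraint. The factor $2^m$ in one of our bounds arises as in Gaussian elimination with partial pivoting [11].

Section 2 fixes the model. Section 3 states and discusses the results, Section 4 proves them, and Section 5 concludes.

## 2 SIGNAL MODEL

Let $\mathcal S_1,\dots,\mathcal S_L$ be subspaces of $\mathbb R^n$ of dimensions $d_1,\dots,d_L$. The unit vectors $\mathbf x_1,\dots,\mathbf x_N$ are partitioned into clusters $\mathcal X_l\subset\mathcal S_l$. We observe

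$$\mathbf y_j=\mathbf x_j+\mathbf e_j,\qquad \|\mathbf e_j\|\le\varepsilon,$$

where $\|\cdot\|$ is the Euclidean norm. The noisy version of $\mathcal X_l$ is denoted by $\mathcal Y_l$.

Fix $\mathbf y_i\in\mathcal Y_k$ and set $\mathbf r_0=\mathbf y_i$. While $m<m_{\max}$ and $\|\mathbf r_m\|>\tau$, both algorithms select an index $i_{m+1}\ne i$ maximizing $|\mathbf r_m^T\mathbf y_j|$, with ties broken arbitrarily. OMP excludes indices already selected. MP obtains $\mathbf r_{m+1}$ by projecting $\mathbf r_m$ onto the orthogonal complement of $\mathbf y_{i_{m+1}}$. OMP projects onto the orthogonal complement of all the selected points. We allow $1\le m_{\max}\le\infty$.

**Definition 2.1.** *An algorithm achieves SDP for $\mathbf y_i\in\mathcal Y_k$ if all the points it selects lie in $\mathcal Y_k$.* □

Let $\mathbf P$ be the orthogonal projection onto $\mathcal S_k$. Table I lists our notation.

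TABLE I
NOTATION

| Symbol | Meaning |
|---|---|
| $r_k$ | least in-radius, within $\mathcal S_k$, of the symmetric convex hull of $\mathcal X_k$ with one point deleted |
| $\mu_k$ | largest norm of $\mathbf P\mathbf x_l$ over $\mathbf x_l\notin\mathcal X_k$ |
| $\mu_c$ | largest absolute inner product between a point of $\mathcal X_k$ and a clean point of another cluster |
| $\theta_k$ | least angle between $\mathcal S_k$ and another subspace |
| $\nu_m,\ h_m$ | norms of $\mathbf r_m$ and of $(\mathbf I-\mathbf P)\mathbf r_m$ |
| $\phi_m$ | the AoD, $\arcsin(h_m/\nu_m)$ |

Equivalently, $r_k$ is the largest number such that

$$\max_{\mathbf x_j\in\mathcal X_k,\ j\ne i}|\mathbf x_j^T\mathbf v|\ge r_k\|\mathbf v\|\quad\text{for all }\mathbf v\in\mathcal S_k,\ \mathbf x_i\in\mathcal X_k. \tag{1}$$

Clearly $\mu_k\le\cos\theta_k$, and (1) with $\mathbf v=\mathbf P\mathbf x_l$ gives $\mu_k\le\mu_c/r_k$. Thus $\mu_k$ is controlled by the parameters used in [1].

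**Assumption 2.2.** *We have $\mu_k\le\mu<r\le r_k$, $r<1$, and $0<\tau\le1/2$.* □

Define

$$D=\sqrt{1-2r\mu+r^2},\qquad \phi_*=\arcsin\frac{r-\mu}{D},\qquad \delta=\frac{r-\mu}{\max\{D,\tau\}}. \tag{2}$$

Then $\tan\phi_*=(r-\mu)/\sqrt{1-\mu^2}\le r$, and hence

$$(r-\mu)/\sqrt2\le\delta\le\sin\phi_*<\min\{r,1/\sqrt2\}. \tag{3}$$

**Definition 2.3.** *The noise tolerance $\varepsilon_{\rm MP}(r,\mu,\tau)$ is the supremum of all $\varepsilon$ for which MP, with $m_{\max}=\infty$, achieves SDP on $\mathcal Y_k$ for every data set obeying Assumption 2.2, all noise of level $\varepsilon$, and every resolution of ties. The dimensions and the number of points are unrestricted. The tolerance $\varepsilon_{\rm OMP}(r,\mu,\tau)$ is defined in the same way.* □

## 3 MAIN RESULTS

Without noise, $\mu_k<r_k$ guarantees SDP for OMP [6]. With noise, [1, Theorem 3.2] requires a coherence inequality for the first selection, together with

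$$\cos\big(\max\{\theta_k-\phi_m,0\}\big)+2\varepsilon<\max_{\mathbf x_j\in\mathcal X_k,\ j\ne i}|\cos\angle(\mathbf r_m,\mathbf x_j)|\quad\text{for each }m\ge1. \tag{4}$$

We use the following variant of this one-step criterion. All proofs are in Section 4.

**Lemma 3.1.** *Suppose that $\varepsilon\le r/8$, $\mathbf r_m\ne\mathbf 0$, and $D\sin\phi_m+2\varepsilon<r-\mu$. Then, for both algorithms, $\mathbf y_{i_{m+1}}\in\mathcal Y_k$ and*

$$|\mathbf r_m^T\mathbf y_{i_{m+1}}|\ge(r\cos\phi_m-\varepsilon)\nu_m\ge\tfrac12r(1+\varepsilon)\nu_m. \tag{5}$$ □

The function

$$\psi(\gamma)=\max_{0\le x\le1}x^\gamma(1-x)=\frac{\gamma^\gamma}{(\gamma+1)^{\gamma+1}}$$

decreases from $1$ to $0$ on $(0,\infty)$. Let $\gamma(r)$ be the solution of $\psi(\gamma)=r^2$. Then $\gamma(1/2)=1$ and $\gamma(2/\sqrt{27})=2$. Since $\gamma\psi(\gamma)=(1+1/\gamma)^{-\gamma-1}$ increases to $1/e$, we also have $\gamma(r)<1/(er^2)$.

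**Theorem 3.2.** *Under Assumption 2.2, SDP holds for every $\mathbf y_i\in\mathcal Y_k$ in each of the following cases.*

*(a) The algorithm is MP and*
$$\varepsilon\le r\delta\tau/8. \tag{6}$$

*(b) The algorithm is OMP and, with $\gamma=\max\{\gamma(r),1/2\}$,*
$$\varepsilon\le\frac{r\delta\tau}{110\,(1+J)},\qquad J=\int_\tau^1x^{-\gamma}\,dx. \tag{7}$$

*(c) The algorithm is OMP and, with $M=\min\{m_{\max},d_k+1\}$,*
$$\varepsilon\le2^{-M-2}\,r\delta\tau. \tag{8}$$

*In each case, every residual used for a selection satisfies $\sin\phi_m\le5\delta\tau/(8\nu_m)$. The algorithm performs at least one and at most $\lceil8r^{-2}\log((1+\varepsilon)/\tau)\rceil$ iterations.* □

The next three theorems address the sharpness of (a), (b), and (c), in that order.

**Theorem 3.3.** *If $\tau<\sqrt{1-r^2}$, then*

$$r\delta\tau/8\le\varepsilon_{\rm MP}\le2r\delta\tau\qquad\text{and}\qquad\varepsilon_{\rm OMP}\le2r\delta\tau. \tag{9}$$

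*Moreover, for all $0\le\mu<r<1$,*

$$\lim_{\tau\to0}\frac{\varepsilon_{\rm MP}(r,\mu,\tau)}{\tau}=\frac{r(r-\mu)}{\big(1+r+\sqrt{1-r^2}\big)\sqrt{1-2r\mu+r^2}}. \tag{10}$$ □

**Theorem 3.4.** *As $\tau\to0$, up to constants depending only on $r$ and $\mu$,*

$$\varepsilon_{\rm OMP}(r,\mu,\tau)\asymp\begin{cases}\tau,&1/2<r<1,\\ \tau/\log(1/\tau),&r=1/2,\\ \tau^{\gamma(r)},&2/\sqrt{27}\le r<1/2.\end{cases} \tag{11}$$

*For $r\le2/\sqrt{27}$ and every $\tau\le1/2$,*

$$\frac{r\delta}{110}\,\tau^{1/(er^2)}\le\varepsilon_{\rm OMP}(r,\mu,\tau)\le7\,\tau^{0.35/r^2-1}. \tag{12}$$ □

**Theorem 3.5.** *Let $d\ge2$, $\tau=1/2$, and $m_{\max}\ge d$. There are $5d-2$ unit vectors on two orthogonal subspaces, of dimensions $d$ and $1$, with the following properties. MP achieves SDP for every point under all noise of level $1/(260d^2)$. OMP violates SDP after a single point is moved by at most $10\cdot2^{-d}$.* □

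We make five remarks on these results.

1. If $\cos\theta_k<r$, we may take $\mu=\cos\theta_k$. The proof then shows that each of (6)–(8) implies (4) at every iteration performed. The per-iteration hypothesis of [1] thus becomes a conclusion. Condition (4) can still hold on particular runs that our inequalities do not cover. Theorems 3.3 and 3.4 limit what any guarantee depending only on $(r,\mu,\tau)$ can achieve.

2. A threshold proportional to the noise level is a natural stopping rule, studied for Gaussian noise in [5]. For MP, $\tau=8\varepsilon/(r\delta)$ is safe in every dimension, provided it is at most $1/2$. For OMP and small $\varepsilon$, a rule $\tau=C(r,\mu)\varepsilon$ that is safe in every dimension exists if and only if $r>1/2$.

3. Observation 3-1 of [1] predicts that MP is preferable for well-separated subspaces. Our theorems prove a worst-case form of this prediction. In the range of (9) we have $\varepsilon_{\rm OMP}\le16\,\varepsilon_{\rm MP}$. For $\mu=0$, $\tau=1/2$, and $r\to0$, the tolerance of MP is $\Theta(r^2)$, while that of OMP is $\exp(-\Theta(r^{-2}))$. The mechanism differs from the one proposed in [1], where $h_m$ is expected to change little under either algorithm. In our examples, orthogonalization amplifies the noise exponentially.

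4. For fixed $\tau$, MP withstands noise of order $r(r-\mu)$. This is the order of the guarantee of Wang and Xu [7] for the Lasso. Their coherence is defined through dual directions of the noisy problem and can be smaller than $\mu_k$.

5. The requirement $\mu_k<r_k$ can be relaxed. Suppose that, for some $\Delta\in(0,r]$ and all unit vectors $\mathbf v\in\mathcal S_k$,
$$\max_{\mathbf x_j\in\mathcal X_k,\ j\ne i}|\mathbf x_j^T\mathbf v|-\max_{\mathbf x_l\notin\mathcal X_k}|\mathbf x_l^T\mathbf v|\ge\Delta. \tag{13}$$
Then Theorem 3.2 holds for $\mathbf y_i$ with $\delta=\Delta/\sqrt2$ and no hypothesis on $\mu_k$, as shown at the end of Section 4.2. By compactness, such a $\Delta$ exists whenever the noiseless universal residual condition of [6] holds, that is, whenever the left side of (13) is always positive.

## 4 MATHEMATICAL PROOFS

### 4.1 Proof of Lemma 3.1

Write $\phi=\phi_m$. The hypothesis gives $\phi<\phi_*<\pi/4$. By (1), some $\mathbf y_j\in\mathcal Y_k$ with $j\ne i$ satisfies

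$$|\mathbf r_m^T\mathbf y_j|/\nu_m\ge r\cos\phi-\varepsilon\ge r\big(2^{-1/2}-\tfrac18\big)\ge\tfrac12r(1+\varepsilon).$$

This point is eligible for OMP, because previously selected points are orthogonal to $\mathbf r_m$. Hence (5) holds.

For $\mathbf x_l\notin\mathcal X_k$, put $x=\|\mathbf P\mathbf x_l\|\le\mu$. Then

$$|\mathbf r_m^T\mathbf y_l|/\nu_m\le x\cos\phi+\sqrt{1-x^2}\sin\phi+\varepsilon.$$

The right side increases in $x$ on $[0,\cos\phi]$. Also $\mu\le\cos\phi_*$, because $\mu\tan\phi_*\le\sqrt{1-\mu^2}$. We may therefore replace $x$ by $\mu$. The normalized correlation of $\mathbf y_j$ exceeds that of $\mathbf y_l$ by at least

$$(r-\mu)\cos\phi-\sqrt{1-\mu^2}\sin\phi-2\varepsilon=D\sin(\phi_*-\phi)-2\varepsilon\ge D(\sin\phi_*-\sin\phi)-2\varepsilon>0.$$

So the selected point lies in $\mathcal Y_k$. □

### 4.2 Proof of Theorem 3.2

Call $\mathbf r_m$ *good* if $\nu_m>\tau$ and $h_m\le5\delta\tau/8$. Inequality (6) holds in all three cases. By (2), a good residual therefore satisfies

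$$D\sin\phi_m+2\varepsilon\le\big(\tfrac58+\tfrac14\big)(r-\mu),$$

and Lemma 3.1 applies to it. The residual $\mathbf r_0$ is good, since $h_0\le\varepsilon$ and $\nu_0\ge1-\varepsilon>\tau$.

Set

$$\hat{\mathbf y}_t=\mathbf y_{i_t}/\|\mathbf y_{i_t}\|,\qquad s_t=|\mathbf r_{t-1}^T\hat{\mathbf y}_t|/\nu_{t-1}.$$

Whenever Lemma 3.1 applies to $\mathbf r_{t-1}$, we have

$$s_t\ge\frac{r\cos\phi_{t-1}-\varepsilon}{1+\varepsilon}\ge\frac r2,\qquad\|(\mathbf I-\mathbf P)\hat{\mathbf y}_t\|\le\varepsilon. \tag{14}$$

For the last bound, note that the sine of the angle between $\mathbf x_{i_t}$ and $\mathbf y_{i_t}$ is the distance from $\mathbf x_{i_t}$ to the line $\mathbb R\mathbf y_{i_t}$. This distance is at most $\varepsilon$.

For both algorithms, (14) gives $\nu_t\le\nu_{t-1}\sqrt{1-s_t^2}\le\nu_{t-1}e^{-r^2/8}$. Thus all the assertions follow once we show that every residual used for a selection is good. We argue by induction. Assume that $\mathbf r_0,\dots,\mathbf r_{m-1}$ are good and that $\nu_m>\tau$.

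**Case (a).** Let $\kappa(s)=(1+\sqrt{1-s^2})/s$. This function is decreasing and at most $2/s$. For MP, $\nu_t=\nu_{t-1}\sqrt{1-s_t^2}$, so the length of step $t$ is

$$s_t\nu_{t-1}=\kappa(s_t)(\nu_{t-1}-\nu_t).$$

By (14),

$$h_m\le\varepsilon\Big(1+\sum_{t=1}^m\kappa(s_t)(\nu_{t-1}-\nu_t)\Big). \tag{15}$$

Since $\nu_0-\nu_m\le1+\varepsilon-\tau\le1$, we obtain $h_m\le\varepsilon(1+4/r)\le5\delta\tau/8$.

**Case (b).** Here we carry the stronger bound $h_t\le\delta\tau/2$ through the induction. It holds for $t=0$.

*Step 1: Preliminary estimates.* We have $r^2\ge\psi(\gamma)$ and

$$0.192<3^{-3/2}\le\gamma\psi(\gamma)\le\gamma r^2\le\tfrac12.$$

Put $\ell=\log(1/\tau)\ge\log2$. The substitution $x=e^{-v}$ gives

$$\frac{1+J}{\tau}\ge1+\int_0^\ell e^{\gamma v}dv\ge1+\frac{\gamma\ell^2}{2}\ge\sqrt{2\gamma}\,\ell\ge\frac{0.6\,\ell}{r}.$$

Since $\delta\le r$, condition (7) implies

$$\varepsilon\le r^2/220,\qquad\varepsilon\le r^3/(66\ell). \tag{16}$$

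For $1\le t\le m$, define

$$\rho_t=\nu_t/\nu_{t-1},\qquad\lambda_t=1-\sin^2\phi_{t-1}-2\varepsilon/r.$$

By (14), $s_t\ge r(\cos\phi_{t-1}-2\varepsilon/r)$. Also $\sin^2\phi_{t-1}\le\delta^2/4\le1/8$. Hence

$$s_t\ge r\lambda_t,\qquad s_t\ge0.9r,\qquad\rho_t^2\le1-0.8r^2. \tag{17}$$

From $\tau<\nu_m\le(1+\varepsilon)e^{-0.4r^2m}$ we get $m\le2.6\ell/r^2$. By (16), $2m\varepsilon/r<0.08$. The geometric decay in (17) also gives

$$\sum_{t=1}^m\sin^2\phi_{t-1}\le\frac{\delta^2}{4}\sum_{t=1}^m\frac{\nu_m^2}{\nu_{t-1}^2}\le\frac{\delta^2}{3.2r^2}\le\frac5{16}.$$

Each $\lambda_t$ lies in $(0,1]$, so

$$\prod_{t=1}^m\lambda_t\ge1-\sum_{t=1}^m(1-\lambda_t)\ge0.6. \tag{18}$$

*Step 2: A small pivot forces a large drop of the residual.* The selected points are linearly independent, since $s_t>0$. Apply Gram–Schmidt orthogonalization and write

$$\hat{\mathbf y}_t=R_t\mathbf q_t+\mathbf p_t,\qquad R_t>0,\quad\mathbf p_t\in\operatorname{span}\{\mathbf q_1,\dots,\mathbf q_{t-1}\},\quad\|\mathbf p_t\|^2=1-R_t^2.$$

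Then $\mathbf r_t=\mathbf r_{t-1}\pm\beta_t\nu_{t-1}\mathbf q_t$, where $\beta_t=\sqrt{1-\rho_t^2}$. Since $\mathbf r_{t-1}\perp\mathbf p_t$, we have $s_t=R_t\beta_t$. The definition of $\psi$ gives $\rho_t^{2\gamma}\beta_t^2\le\psi(\gamma)\le r^2$. Consequently

$$R_t\ge\lambda_tr/\beta_t\ge\lambda_t\rho_t^\gamma. \tag{19}$$

*Step 3: Tilt of the selected span.* Choose a unit vector $\mathbf u\perp\mathcal S_k$ with $\mathbf u^T\mathbf r_m=h_m$. Put $g_t=\mathbf u^T\mathbf q_t$, $G_t=(g_1^2+\dots+g_t^2)^{1/2}$, and $G_0=0$. By (14),

$$R_t|g_t|\le\varepsilon+\sqrt{1-R_t^2}\,G_{t-1}.$$

Squaring and adding $R_t^2G_{t-1}^2$ yields

$$|g_t|\le G_t\le(G_{t-1}+\varepsilon)/R_t. \tag{20}$$

Iterating (20) and using (17)–(19), we obtain

$$G_t+\varepsilon\le\frac{\varepsilon}{0.6}\sum_{j=0}^t\Big(\frac{\nu_j}{\nu_t}\Big)^\gamma\le\frac{\varepsilon\,\nu_0^\gamma\,\nu_t^{-\gamma}}{0.6\,(1-e^{-0.4\gamma r^2})}\le23\,\varepsilon\,\nu_t^{-\gamma}. \tag{21}$$

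The last inequality uses $\gamma r^2\ge0.192$ and $\nu_0^\gamma\le e^{\gamma\varepsilon}\le e^{1/440}$.

*Step 4: Deviation of the residual.* We have $1/R_t\le\beta_t/(0.9r)$ and $\beta_t^2\nu_{t-1}\le2(\nu_{t-1}-\nu_t)$. Therefore (20) and (21) give

$$\begin{aligned}h_m&\le\varepsilon+\sum_{t=1}^m\beta_t\nu_{t-1}|g_t|\le\varepsilon+\frac{52\varepsilon}{r}\sum_{t=1}^m\nu_{t-1}^{-\gamma}(\nu_{t-1}-\nu_t)\\&\le\varepsilon+\frac{52\varepsilon}{r}\int_\tau^{1+\varepsilon}x^{-\gamma}dx\le\frac{52\varepsilon}{r}(1+J)\le\frac{\delta\tau}{2}.\end{aligned}$$

This closes the induction.

**Case (c).** For $1\le t,j\le m$, let $C_{tj}=\mathbf r_{t-1}^T\mathbf y_{i_j}$. Orthogonality gives $C_{tj}=0$ for $j<t$, and the selection rule gives $|C_{tj}|\le|C_{tt}|$ for $j>t$.

Suppose that $\mathbf v=\sum_{j\le m}c_j\mathbf y_{i_j}$ satisfies $|\mathbf r_{t-1}^T\mathbf v|\le\alpha(1+\varepsilon)\nu_{t-1}$ for all $t\le m$. By (5), $|c_t|\le2\alpha/r+\sum_{j>t}|c_j|$. Backward induction gives

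$$\|\mathbf c\|_1\le(2^m-1)\,2\alpha/r. \tag{22}$$

This uses only that $\mathbf r_0,\dots,\mathbf r_{m-1}$ are good.

For $\mathbf v=\mathbf y_i-\mathbf r_m$ we have $\mathbf r_{t-1}^T\mathbf v=\nu_{t-1}^2-\nu_m^2$, so we may take $\alpha=1$. If $m<M$, then

$$h_m\le\varepsilon(1+\|\mathbf c\|_1)\le2^{m+1}\varepsilon/r\le\delta\tau/4.$$

Thus every selection up to the $M$th is made from a good residual.

This finishes the proof if $M=m_{\max}$. Otherwise $M=d_k+1$, and we claim that OMP stops before making $M$ selections. If it did not, there would be a relation $\sum_{j\le M}c_j\mathbf x_{i_j}=\mathbf 0$ with $\|\mathbf c\|_1=1$. The corresponding $\mathbf v$ has norm at most $\varepsilon$. Then (22) with $\alpha=\varepsilon$ gives $1\le2^{M+1}\varepsilon/r\le\delta\tau/2$, a contradiction. □

**Proof of Remark 5.** The argument above needs only $\delta\le\min\{r,1/\sqrt2\}$ and the conclusions of Lemma 3.1 for good residuals. Assume (13) and let $\delta=\Delta/\sqrt2$. A good residual has $\cos\phi_m\ge1/\sqrt2$, so (5) follows as before. The best normalized correlation in $\mathcal Y_k$ exceeds every one outside it by at least

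$$\Delta\cos\phi_m-\sin\phi_m-2\varepsilon\ge\delta-\tfrac58\delta-\tfrac18\delta>0.$$ □

### 4.3 Proof of Theorem 3.3

**Lower bounds.** The lower bound in (9) is Theorem 3.2(a). The right side of (10) equals $c_*=\sin\phi_*/(1+\kappa(r))$. Fix $0<c<c_*$ and choose $\sigma$ with $c(1+\kappa(r))<\sigma<\sin\phi_*$. Put $\varepsilon=c\tau$.

For small $\tau$, Lemma 3.1 applies to every residual with $\nu_m>\tau$ and $h_m\le\sigma\tau$. We show by induction that $\nu_m>\tau$ implies $h_m\le\sigma\tau$. This is clear for $m=0$.

In (15), a step with $\nu_{t-1}\ge\sqrt\tau$ has $\sin\phi_{t-1}\le\sqrt\tau$, and hence

$$s_t\ge\bar s:=(r\sqrt{1-\tau}-\varepsilon)/(1+\varepsilon).$$

The remaining steps contribute at most $4\sqrt\tau/r$ to the sum. Thus

$$h_m\le c\tau\big(1+\kappa(\bar s)+4\sqrt\tau/r\big).$$

Since $\bar s\to r$, this is at most $\sigma\tau$ for small $\tau$, uniformly in $m$ and in the data. Hence $\liminf_{\tau\to0}\varepsilon_{\rm MP}/\tau\ge c_*$.

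**Upper bounds.** We first prescribe the noisy points, so that the run can be computed exactly, and then fit a subspace to them. The next lemma performs the second task. It is proved at the end of this subsection.

**Lemma 4.1.** *Let $r<r'<1$. Let $\mathbf u,\mathbf w,\mathbf y_0,\dots,\mathbf y_m$ be unit vectors in a Euclidean space $W$, with $|\mathbf u^T\mathbf y_j|<1$ for all $j$ and $\sin\phi_*<\mathbf u^T\mathbf w<1$. Then there is a data set in $W\oplus\mathbb R$ with clusters*

$$\mathcal Y_1=\{\mathbf y_0,\dots,\mathbf y_m\}\cup\mathcal Z,\qquad\mathcal Y_2=\{\pm\mathbf x_*\},$$

*with $r_1\ge r$, $\mu_1=\mu$, and noise level $\max_j\arcsin|\mathbf u^T\mathbf y_j|$, such that every $\mathbf z\in\mathcal Z$ satisfies*

$$|\mathbf z^T\mathbf v|<r'\|\mathbf v\|\quad(\mathbf 0\ne\mathbf v\in W),\qquad|\mathbf z^T\mathbf w|<\mathbf x_*^T\mathbf w. \tag{23}$$ □

Assume $\tau<\sqrt{1-r^2}$. Choose $r'>r$, $\nu>\tau$, and $\sigma>\sin\phi_*$ close enough to these limits that

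$$\nu\le\rho:=\sqrt{1-r'^2},\qquad\sigma\le\min\{r',1/\sqrt2\}.$$

Let $m\ge1$ be the largest integer with $\rho^m\ge\nu$. Put $b_t=r'\rho^{t-1}$ for $t<m$ and $b_m=(\rho^{2m-2}-\nu^2)^{1/2}$. Then, for all $t\le m$,

$$b_t\ge r'\rho^{t-1},\qquad\sum_{j=t}^mb_j^2+\nu^2=\rho^{2t-2}. \tag{24}$$

In an orthonormal basis $\mathbf q_1,\dots,\mathbf q_{m+2}$ of $W$, set

$$\mathbf y_t=\mathbf q_t\quad(1\le t\le m),\qquad\mathbf w=\mathbf q_{m+1},\qquad\mathbf y_0=\sum_{t=1}^mb_t\mathbf q_t+\nu\mathbf w.$$

Let $B=\sum_tb_t$ and $\eta=\sigma\nu/(1+B)$. Since $(1+B)^2\ge4B\ge4mr'\nu$, we have $m\eta^2\le1/4$. We can therefore choose $\omega$ so that

$$\mathbf u=-\eta\sum_{t=1}^m\mathbf q_t+\sigma\mathbf w+\omega\mathbf q_{m+2}$$

is a unit vector. It satisfies $|\mathbf u^T\mathbf y_j|=\eta$ for $0\le j\le m$. Apply Lemma 4.1 and run either algorithm on $\mathbf y_0$.

We claim that, until $\pm\mathbf x_*$ is selected, the residual has the form $\sum_{t\in T}b_t\mathbf q_t+\nu\mathbf w$. Suppose $T\ne\emptyset$ and let $t=\min T$. By (24), $b_t$ is at least $r'$ times the residual norm, so (23) rules out every point of $\mathcal Z$. The algorithm thus either selects $\pm\mathbf x_*$ or removes one index from $T$, which proves the claim.

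When $T=\emptyset$, the residual $\nu\mathbf w$ still has norm above $\tau$, and (23) forces the selection of $\pm\mathbf x_*$. So both algorithms fail at noise level $\arcsin\eta$.

Since $\rho^{2m}\le\rho^{m+1}<\nu$, we have $B\ge\kappa(r')(1-\rho^m)\ge\kappa(r')(1-\sqrt\nu)$. Letting $r',\nu,\sigma$ tend to their limits gives

$$\max\{\varepsilon_{\rm MP},\varepsilon_{\rm OMP}\}\le\arcsin\frac{\tau\sin\phi_*}{1+\kappa(r)(1-\sqrt\tau)}. \tag{25}$$

This completes the proof of (10).

For (9), note that $D\ge\sqrt{1-r^2}>\tau$, so $\delta=\sin\phi_*$. The denominator in (25) is at least $(1-\sqrt\tau)(1+\kappa(r))\ge0.58/r$. Finally, the argument of the arcsine is at most $1/2$, and $\arcsin x\le\pi x/3$ on $[0,1/2]$. Hence (25) is at most $2r\delta\tau$. □

**Proof of Lemma 4.1.** Let $V=W\cap\mathbf u^\perp$, and let $\mathbf f$ be a unit vector orthogonal to $W$. Put $\mathcal S_1=V\oplus\mathbb R\mathbf f$. Let $\mathbf x_j$ be the normalized projection of $\mathbf y_j$ onto $V$. A chord is no longer than its arc, so $\|\mathbf y_j-\mathbf x_j\|\le\arcsin|\mathbf u^T\mathbf y_j|$. All other points will be noiseless.

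Write $\mathbf w=\cos\phi\,\mathbf v_0+\sin\phi\,\mathbf u$, with $\mathbf v_0\in V$ a unit vector and $\phi_*<\phi<\pi/2$. Set

$$\mathbf x_*=\mu\mathbf v_0+\sqrt{1-\mu^2}\,\mathbf u,\qquad\mathcal S_2=\mathbb R\mathbf x_*.$$

Then $\mu_1=\mu$, and $\phi>\phi_*$ gives $\mathbf x_*^T\mathbf w>r\cos\phi$. Choose $r''\in(r,r')$ with $\mathbf x_*^T\mathbf w>r''\cos\phi$. Every point of

$$\mathcal B=\{\mathbf z\in\mathcal S_1:\ \|\mathbf z\|=1,\ \|\mathbf P_V\mathbf z\|\le r''\}$$

satisfies (23).

Every unit vector $\mathbf v\in\mathcal S_1$ has inner product at least $r''$ with some point of $\mathcal B$. This is clear if $\mathbf v\in\mathcal B$. Otherwise $\mathbf v=\cos\alpha\,\mathbf v'\pm\sin\alpha\,\mathbf f$, with $\mathbf v'\in V$ a unit vector and $0\le\alpha<\arccos r''$. The point $r''\mathbf v'\pm\sqrt{1-r''^2}\,\mathbf f$ then gives the inner product $\cos(\arccos r''-\alpha)\ge r''$.

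Let $\mathcal Z=-\mathcal Z\subset\mathcal B$ be a finite $(r''-r)$-net of $\mathcal B$. Then $\max_{\mathbf z\in\mathcal Z}|\mathbf z^T\mathbf v|\ge r$. By symmetry, this remains true after any one point is deleted. Thus $r_1\ge r$. □

### 4.4 Proof of Theorem 3.4

The lower bounds follow from (7). Indeed, $J$ is bounded for $r>1/2$, equals $\log(1/\tau)$ for $r=1/2$, and is of order $\tau^{1-\gamma(r)}$ for $r<1/2$. If $\gamma(r)\ge2$, then $1+J\le\tau^{1-\gamma(r)}$. Together with $\gamma(r)<1/(er^2)$, this gives the left side of (12).

The upper bound for $r>1/2$ is in (9). The other upper bounds come from the following triangular Toeplitz construction, proved at the end of this subsection.

**Lemma 4.2.** *Let $\rho,\zeta\in(0,1)$ and $\beta=\sqrt{1-\rho^2}$. Suppose that a real sequence $(a_p)_{p\ge0}$ satisfies $a_0\beta>r$ and*

$$\sum_pa_p^2=1,\qquad\sum_pa_p\zeta^p=0,\qquad\Big|\sum_{p=0}^Ka_p\rho^{K-p}\Big|<a_0\quad(K\ge1). \tag{26}$$

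*If $m\ge1$ and $\rho^m>\tau$, then*

$$\varepsilon_{\rm OMP}\le\frac{\pi\,\zeta^m}{2a_0\sqrt{1-\zeta^2}\,\max\{1,H\}},\qquad H=\frac\beta\rho\sum_{p=0}^{m-1}\Big(\frac\zeta\rho\Big)^p. \tag{27}$$ □

In both applications $\rho>1/2$, and we let $m\ge1$ be the largest integer with $\rho^m>\tau$. If $\zeta=\rho^{\gamma'}$, then $\rho^{m+1}\le\tau$ gives

$$\zeta^m\le\tau^{\gamma'}/\zeta. \tag{28}$$

**The range $2/\sqrt{27}\le r\le1/2$.** Here $\gamma=\gamma(r)\in[1,2]$. Put $\rho^2=\gamma/(\gamma+1)$ and $R_0=\rho^\gamma$. Then

$$\rho^2\in[1/2,2/3],\qquad R_0\in[2/3,1/\sqrt2],\qquad R_0\beta=r.$$

For $R\in(R_0,0.71]$, take the Taylor coefficients of the Blaschke factor $(R-z)/(1-Rz)$:

$$a_0=R,\qquad a_p=-(1-R^2)R^{p-1}\quad(p\ge1),\qquad\zeta=R.$$

The two equalities in (26) follow by summing geometric series. The inequalities are checked in the Appendix. Apply (27), let $R\downarrow R_0$, and use (28). This gives

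$$\varepsilon_{\rm OMP}\le\frac{\pi\tau^\gamma}{2R_0^2\sqrt{1-R_0^2}\,\max\{1,H\}}\le\frac{5\tau^\gamma}{\max\{1,H\}},$$

where $H$ is evaluated at $\zeta=R_0$. When $r=1/2$, we have $\beta=\rho=R_0=2^{-1/2}$. In that case $H=m\ge2\log_2(1/\tau)-1\ge\log_2(1/\tau)$. This proves (11).

**The range $r\le2/\sqrt{27}$.** Put

$$(\alpha_1,\dots,\alpha_4)=(1,\,0.55,\,0.3,\,0.15),\qquad Q(x)=1+\sum_{p=1}^4\alpha_p^2x^p,\qquad A=Q(1)=2.415.$$

Let $x=\rho^2=e^{-Ar^2}$, so that $x\ge0.699$. Define

$$a_0=Q(x)^{-1/2},\qquad a_p=-a_0\alpha_p\rho^p\quad(1\le p\le4),\qquad a_p=0\quad(p>4).$$

Then $\sum_pa_p^2=1$. The last sum in (26) equals $a_0\rho^K\big(1-\sum_{1\le p\le\min\{K,4\}}\alpha_p\big)$. Its modulus is less than $a_0$, because the $\alpha_p$ are positive and sum to $2$.

The positive root $\zeta_0$ of $\sum_p\alpha_pz^p=1$ lies in $(0.65,0.654)$, as substitution of the endpoints shows. Thus (26) holds with $\zeta=\zeta_0/\rho\in(0.65,0.79)$.

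The inequality $Q(x)\le A\sqrt x$ holds at $x=1/2$ and at $x=1$. By convexity of $Q(x)-A\sqrt x$, it holds on $[1/2,1]$. Hence

$$a_0^2\beta^2=\frac{1-x}{Q(x)}\ge\frac{1-x}{A\sqrt x}>\frac{\log(1/x)}{A}=r^2,$$

and Lemma 4.2 applies. Finally, $a_0>0.64$ and $\zeta=\rho^{\gamma'}$ with

$$\gamma'=\frac{2\log(1/\zeta_0)}{Ar^2}-1\ge\frac{0.35}{r^2}-1.$$

Substitution in (27) and (28) gives the right side of (12). □

**Proof of Lemma 4.2.** Let $\mathbf q_1,\dots,\mathbf q_m,\mathbf w$ be an orthonormal basis of $W$. For $1\le j\le m$, set

$$\tilde{\mathbf y}_j=\sum_{t=1}^ja_{j-t}\mathbf q_t,\qquad\mathbf y_j=\frac{\tilde{\mathbf y}_j}{\|\tilde{\mathbf y}_j\|},\qquad\mathbf y_0=\beta\sum_{t=1}^m\rho^{t-1}\mathbf q_t+\rho^m\mathbf w.$$

The norms $\|\tilde{\mathbf y}_j\|$ are nondecreasing and lie in $[a_0,1]$, and $\|\mathbf y_0\|=1$. Define

$$\mathbf g=\sum_{t=1}^m\zeta^{m-t}\mathbf q_t,\qquad\mathbf u=\frac{H\mathbf w-\mathbf g}{\sqrt{H^2+\|\mathbf g\|^2}}.$$

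Since $\mathbf g^T\mathbf y_0=H\rho^m$, we have $\mathbf u^T\mathbf y_0=0$. For $j\ge1$, (26) and the Cauchy–Schwarz inequality give

$$|\mathbf g^T\tilde{\mathbf y}_j|=\zeta^{m-j}\Big|\sum_{p<j}a_p\zeta^p\Big|=\zeta^m\Big|\sum_{p\ge j}a_p\zeta^{p-j}\Big|\le\frac{\zeta^m}{\sqrt{1-\zeta^2}}. \tag{29}$$

Also $|\mathbf u^T\mathbf y_j|<1$, because $\mathbf y_j\perp\mathbf w$ and $H>0$. Since $\|\mathbf g\|\ge1$ and $\arcsin x\le\pi x/2$, each $\arcsin|\mathbf u^T\mathbf y_j|$ is at most the bound in (27).

Write $\mathbf u^T\mathbf w=\sin\phi$. Since $\|\mathbf g\|\le\sum_{p<m}\zeta^p$,

$$\tan\phi=H/\|\mathbf g\|\ge\beta/\rho>a_0\beta>r\ge\tan\phi_*. \tag{30}$$

We may therefore apply Lemma 4.1 with $r'=a_0\beta$. Run OMP on $\mathbf y_0$.

Suppose OMP has selected $\mathbf y_1,\dots,\mathbf y_{t-1}$, where $t\le m$. These points span the same space as $\mathbf q_1,\dots,\mathbf q_{t-1}$. The residual is thus $\beta\sum_{j=t}^m\rho^{j-1}\mathbf q_j+\rho^m\mathbf w$, of norm $\rho^{t-1}>\tau$. For $j\ge t$,

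$$\mathbf r_{t-1}^T\mathbf y_j=\frac{\beta\rho^{t-1}}{\|\tilde{\mathbf y}_j\|}\sum_{p=0}^{j-t}a_p\rho^{j-t-p}.$$

By (26) and the monotonicity of the norms, the modulus is uniquely maximized at $j=t$. There it is at least $r'\rho^{t-1}$, so (23) rules out $\mathcal Z$. The next selection is therefore $\mathbf y_t$ or $\pm\mathbf x_*$.

If the first $m$ selections are correct, the residual is $\rho^m\mathbf w$. Its norm exceeds $\tau$, and (23) forces the selection of $\pm\mathbf x_*$. Thus SDP fails within $m+1$ iterations. □

### 4.5 Proof of Theorem 3.5

Use the vectors from the proof of Lemma 4.2 with

$$m=d-1,\quad\rho=1-\frac1{3m},\quad a_0=(1+4\rho^2)^{-1/2},\quad a_1=-2\rho a_0,\quad\zeta=\frac1{2\rho},$$

and $a_p=0$ for $p\ge2$. Then $\rho^m\ge2/3>\tau$. Condition (26) holds, its last sum being $-a_0\rho^K$. Moreover,

$$a_0\beta\ge(15m)^{-1/2}>r'':=1/(4\sqrt m).$$

Construct $\mathcal S_1$ and the clean points as in Lemma 4.1 with $\mu=0$. Then $\mathbf x_*=\mathbf u$, so the two subspaces are orthogonal. In place of the net, take

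$$\mathcal Z=\big\{\pm r''\mathbf v_t\pm\sqrt{1-r''^2}\,\mathbf f:\ 1\le t\le m\big\},$$

where $\mathbf v_1,\dots,\mathbf v_m$ is an orthonormal basis of $V$ and the signs are independent. The data set has $(m+1)+4m+2=5d-2$ points.

By (30), $\tan\phi>r''$, so (23) still holds. Hence OMP fails within $d$ iterations. By the first equality in (29), $\mathbf u^T\mathbf y_j=0$ for $j\ge2$, and we already know that $\mathbf u^T\mathbf y_0=0$. Thus only $\mathbf y_1$ carries noise, and its noise has norm at most

$$\tfrac\pi2\,\zeta^{m-1}\le\tfrac\pi2\cdot\tfrac32\cdot2^{1-m}<10\cdot2^{-d}.$$

For a unit vector $\mathbf v\in\mathcal S_1$,

$$\max_{\mathbf z\in\mathcal Z}|\mathbf z^T\mathbf v|=r''\max_t|\mathbf v_t^T\mathbf v|+\sqrt{1-r''^2}\,|\mathbf f^T\mathbf v|\ge\frac{r''}{\sqrt m}>\frac1{4d}.$$

Both clusters therefore satisfy Assumption 2.2 with $r=1/(4d)$ and $\mu=0$. The right side of (6) is then $r^2/(16\sqrt{1+r^2})\ge1/(260d^2)$, which proves the assertion about MP. □

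## 5 CONCLUSION

We have replaced the per-iteration hypotheses of [1] by a single condition on the noise level, the clean data, and the stopping threshold. For MP, the resulting tolerance is optimal up to an absolute constant when $\tau<\sqrt{1-r^2}$, and its exact constant is known as $\tau\to0$. OMP has a dimension-free tolerance linear in $\tau$ exactly when $r>1/2$. Its guarantee in terms of dimension decays like $2^{-d}$, and Theorem 3.5 shows that the base $2$ cannot be lowered.

The exact OMP exponent for $r<2/\sqrt{27}$ remains open. Our two bounds on it differ by about five percent as $r\to0$. As in [1], the guarantees concern correct neighbor selection and do not assert that each cluster is connected in the similarity graph.

## APPENDIX

We verify the inequalities in (26) for the Blaschke coefficients, with $\rho\in[0.707,0.817]$ and $R\in[2/3,0.71]$. Put $\xi_K=-R^{-1}\sum_{p\le K}a_p\rho^{K-p}$. We must show that $|\xi_K|<1$ for $K\ge1$. We have

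$$\xi_0=-1,\qquad\xi_K=\rho\,\xi_{K-1}+(1-R^2)R^{K-2}. \tag{A.1}$$

The added term is positive, so $\xi_K>-1$ for $K\ge1$. For $K=1,2,3,4$, that term is at most $5/6$, $5/9$, $10/27$, and $1/4$, respectively. Hence

$$\xi_1\le0.127,\qquad\xi_2\le0.66,\qquad\xi_3\le0.91,\qquad\xi_4\le0.994.$$

For $K\ge5$, the added term is at most $0.71/4<0.178$. Thus $\xi_{K-1}<1$ implies $\xi_K<0.817+0.178<1$, and the claim follows by induction. □
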